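# A Short Proof of the Limit Theorems for Strang Splitting Estimators in Second-order Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order stochastic differential equations (SDEs) are hypoelliptic, and often only their position is observed. Pilipovic, Samson and Ditlevsen introduced four Strang splitting estimators for such models and showed that they are consistent and asymptotically normal. We give one short proof for all four. After a parameter-free change of coordinates, each objective function is the sum of a Gaussian likelihood for a sample covariance matrix, a least-squares criterion for the drift, and a negligible error. The limit law then follows from the first-order conditions. The proof uses no Hessian of the objective function, no Schur complement and no Itô formula, and it bounds remainders along the path by the ergodic theorem. It also shows that asymptotic normality needs no assumption on the inverse of the nonlinear flow.

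## 1 Introduction

A system with inertia and random forcing is commonly described by a position $X_t$ and a velocity $V_t$ in $\mathbb R^d$ that solve

$$
dX_t=V_t\,dt,\qquad dV_t=\mathbf F(X_t,V_t;\beta)\,dt+\Sigma\,dW_t,\tag{1}
$$

where $W$ is a standard Wiener process. The task is to estimate $\beta$ and $S=\Sigma\Sigma^\top$ from observations at times $t_k=kh$, $0\le k\le N$. The observations are *complete* if $Y_t=(X_t,V_t)$ is recorded and *partial* if only $X_t$ is.

Pilipovic, Samson and Ditlevsen (2025), henceforth PSD, constructed two estimators for each case. Their Theorems 3.1 and 3.2 give consistency and a joint central limit theorem. The aim of this paper is a simpler proof of these theorems.

### Literature review

Kessler (1997) studied Gaussian contrasts for ergodic diffusions. We use his order of proving consistency: first the diffusion parameter on the scale $N$, then the drift on the scale $Nh$. Gloter (2000, 2006) replaced an unobserved velocity by a finite difference and found the factors $2/3$ and $9/4$ that appear below. Samson and Thieullen (2012) extended this to a wider hypoelliptic class.

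Strang splitting estimators were introduced for elliptic models by Pilipovic, Samson and Ditlevsen (2024). For model (1), PSD factor the pseudo-likelihood into a rough part and a smooth-given-rough part. They expand both parts in both observation schemes, compute the limits of the scores and Hessians, and refer to the elliptic paper for several steps. The extension to Pearson-type noise (Pilipović, Samson and Ditlevsen, 2026) also proceeds through Hessians, while Jensen, Cornelius and Ditlevsen (2026) study the choice of splitting in finite samples. We know of no other proof of the theorems of PSD.

Several of our tools are borrowed. Combining Burkholder's inequality with a Sobolev embedding is standard in quasi-likelihood analysis (Yoshida, 2011). The martingale approximation is due to Gordin (1969), and it plays the role of the reordering of sums in Gloter (2000) and PSD. The cancellation between a Jacobian and a quadratic noise term is the familiar Itô–Stratonovich correction. For finite-difference velocities it occurs in Brückner, Ronceray and Broedersz (2020) and in PSD.

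### Approach

The proof rests on three observations.

First, a remainder needs to be small only on average along the observed path. This follows from Jensen's inequality and the ergodic theorem, so conditional moment estimates are unnecessary.

Second, we use as coordinates the velocity increment and the error of the trapezoidal rule for the position increment. The latter is the leading term of the smooth-given-rough residual of PSD, but it contains no parameter. In these coordinates the covariance matrix is block diagonal up to $O(h)$. Under partial observations, the second coordinate is exactly $\sqrt3$ times the first. One expansion therefore covers all four objective functions.

Third, the terms that couple $\beta$ and $S$ need only be bounded, because $S$ is estimated at a faster rate than $\beta$.

### Main results

1. We obtain a single decomposition of the four objective functions (Proposition 4.6).
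2. We deduce consistency when $h\to0$ and $Nh\to\infty$, and joint asymptotic normality when also $Nh^2\to0$.
3. We show that the assumption on the inverse flow is superfluous whenever $Nh^q\to0$ for some $q$.

### Outline

Section 2 defines the estimators, and Section 3 states the theorems. Section 4 contains the technical results. Sections 5 and 6 discuss the argument and conclude. The proofs are in the Appendix.

### Notation

We write $T=Nh$ and $Y_k=(X_k,V_k)=Y_{t_k}$. Limits are taken as $N\to\infty$ with $h\to0$ and $T\to\infty$, so we may assume $h\le1\le T$. The subscript $0$ on a parameter or a coefficient marks its true value, and probabilities refer to that value. The filtration generated by $W$ is $(\mathcal F_t)$, and $D$ denotes a Jacobian matrix. We put $\langle a,b\rangle_S=a^\top S^{-1}b$ and $\|a\|_S^2=\langle a,a\rangle_S$.

## 2 Problem setup

Let $Y$ solve (1) from a fixed initial point. The drift is split as

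$$
\mathbf F(y;\beta)=A_x(\beta)(x-b(\beta))+A_v(\beta)v+\mathbf N(y;\beta),\qquad y=(x,v).\tag{2}
$$

Put

$$
\widetilde A=\begin{bmatrix}0&I\\A_x&A_v\end{bmatrix},\qquad
\widetilde b=\begin{bmatrix}b\\0\end{bmatrix},\qquad
\widetilde{\mathbf N}=\begin{bmatrix}0\\\mathbf N\end{bmatrix}.
$$

The pair $(\beta,\Sigma)$ ranges over $\overline\Theta_\beta\times\overline\Theta_\Sigma$. The sets $\Theta_\beta\subset\mathbb R^r$ and $\Theta_\Sigma\subset\mathbb R^{d\times d}$ are bounded, open and convex, and they contain the true values.

Let $\sigma\in\mathbb R^s$ be the half-vectorization of $S$, or its diagonal in a diagonal model, and let $\theta=(\beta,\sigma)$. Then $S=\sum_{i=1}^s\sigma^{(i)}S_i$ for fixed, linearly independent symmetric matrices $S_1,\dots,S_s$. The map $\Sigma\mapsto\Sigma\Sigma^\top$ is a submersion at an invertible matrix, so $\theta_0$ is an interior point of the parameter set under (A5) below.

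### 2.1 Assumptions

We keep the numbering of PSD.

- **(A1)** $\mathbf N\in C^3(\mathbb R^{2d}\times\overline\Theta_\beta)$, and $(y_1-y_2)^\top(\widetilde{\mathbf N}(y_1;\beta)-\widetilde{\mathbf N}(y_2;\beta))\le C\|y_1-y_2\|^2$.
- **(A2)** $\mathbf N$ and its derivatives grow at most polynomially in $y$, uniformly in $\beta$.
- **(A3)** $Y$ has a unique invariant probability $\nu_0$.
- **(A4)** For every continuous $g$ of polynomial growth, $T^{-1}\int_0^Tg(Y_t)\,dt$ converges almost surely to the finite limit $\nu_0(g)$.
- **(A5)** $S$ is invertible on $\overline\Theta_\Sigma$.
- **(A6)** $\mathbf F(\cdot;\beta_1)=\mathbf F(\cdot;\beta_2)$ implies $\beta_1=\beta_2$.

As is implicit in PSD, who differentiate the drift twice in $\beta$, the functions $A_x,A_v,b$ are $C^2$ on $\overline\Theta_\beta$.

### 2.2 Strang splitting scheme

The linear part of (1) is an Ornstein–Uhlenbeck equation, with transition mean and covariance

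$$
\mu_h(y)=e^{\widetilde Ah}(y-\widetilde b)+\widetilde b,\qquad
\widetilde\Omega_h=\int_0^he^{\widetilde At}\begin{bmatrix}0&0\\0&S\end{bmatrix}e^{\widetilde A^\top t}\,dt.\tag{3}
$$

Let $\widetilde f_t(y)=(x,f_t(y))$ be the flow of $\dot y=\widetilde{\mathbf N}(y;\beta)$. One step of the scheme applies $\widetilde f_{h/2}$, then the Gaussian transition (3), then $\widetilde f_{h/2}$ again. Its density involves the inverse $\widetilde f_{h/2}^{-1}=\widetilde f_{-h/2}$.

- **(A7)** For small $h$, the inverse $\widetilde f_h^{-1}$ is defined and has polynomial growth in $y$, uniformly in $h$ and $\beta$.

**Remark 1.** PSD word (A7) as the inverse being "defined asymptotically". They use it through an expansion with a polynomially bounded remainder (their Proposition 6.3), of which we keep only the growth bound. This bound has to be read as part of their assumption. Indeed, if $\mathbf N$ is odd, decreasing and equal to $-v\log v\log\log v$ for large $v$, then (A1)–(A2) hold and the inverse exists, but it equals $\exp((\log v)^{e^h})$ for large $v$.

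We call the design *fast* if $Nh^q\to0$ for some $q>1$. We use (A7) only for consistency along designs that are not fast.

### 2.3 Strang splitting estimators

Under complete observations (C), let $\overline V_k=V_k$ and $n=n'=N$. Under partial observations (P), let $\overline V_k=(X_{k+1}-X_k)/h$, $n=N-1$ and $n'=N-2$. Unless stated otherwise, sums over $k$ run over $0\le k<n$. With $\overline Y_k=(X_k,\overline V_k)$, the residuals are

$$
\widetilde Z_k=\widetilde f_{-h/2}(\overline Y_{k+1})-\mu_h\big(\widetilde f_{h/2}(\overline Y_k)\big).\tag{4}
$$

For the full objective function (F), put $\delta=1$, $Z_k=\widetilde Z_k$ and $\Omega_h=\widetilde\Omega_h$. For the rough objective function (R), put $\delta=0$ and let $Z_k$ and $\Omega_h$ be the velocity blocks of $\widetilde Z_k$ and $\widetilde\Omega_h$. The four objective functions of PSD are

$$
\mathcal L(\theta)=\kappa n'\log\det\Omega_{h/\kappa}+\sum_k\Big(Z_k^\top\Omega_h^{-1}Z_k+2j\log\big|\det D_vf_{h/2}(\overline Y_{k+1})\big|\Big).\tag{5}
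$$

The table gives $\kappa$ and $j$, together with two constants used later.

| objective | $\delta$ | $\kappa$ | $j$ | $\gamma=\kappa(1+\delta)$ | $c$ |
|---|---|---|---|---|---|
| CF | 1 | 1 | 1 | 2 | 1 |
| CR | 0 | 1 | 1 | 1 | 2 |
| PF | 1 | 4/3 | 3 | 8/3 | 9/4 |
| PR | 0 | 2/3 | 1 | 2/3 | 9/4 |

The estimator $\hat\theta_N=(\hat\beta_N,\hat\sigma_N)$ is any measurable minimizer of (5) over the parameter set, and $\hat S_N$ is the matrix corresponding to $\hat\sigma_N$.

## 3 Main results

Both theorems are due to PSD, except for the assertions that (A7) can be omitted. When it is omitted, (5) is well defined with probability tending to one.

**Theorem 3.1 (Consistency).** *Assume (A1)–(A7), $h\to0$ and $Nh\to\infty$. For each of the four objective functions, $\hat\beta_N\to\beta_0$ and $\hat S_N\to S_0$ in probability. For a fast design, (A7) can be omitted.*

Define

$$
C_\beta=\nu_0\big((D_\beta\mathbf F_0)^\top S_0^{-1}D_\beta\mathbf F_0\big),\qquad
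[C_\sigma]_{il}=\operatorname{Tr}(S_iS_0^{-1}S_lS_0^{-1}).\tag{6}
$$

The matrix $C_\sigma$ is invertible, since it is the Gram matrix of the linearly independent matrices $S_0^{-1/2}S_iS_0^{-1/2}$. As in PSD, the next statement presupposes that $C_\beta$ is invertible.

**Theorem 3.2 (Asymptotic normality).** *Assume (A1)–(A6), $h\to0$, $Nh\to\infty$ and $Nh^2\to0$. Then*

$$
\begin{bmatrix}\sqrt{Nh}\,(\hat\beta_N-\beta_0)\\ \sqrt N\,(\hat\sigma_N-\sigma_0)\end{bmatrix}
\xrightarrow{d}\mathcal N\left(0,\begin{bmatrix}C_\beta^{-1}&0\\0&c\,C_\sigma^{-1}\end{bmatrix}\right),
$$

*where $c=1$ for CF, $c=2$ for CR, and $c=9/4$ for PF and PR.*

## 4 Technical results

In this section (A1)–(A6) hold, and either the design is fast or (A7) holds. Put $m=1$ if the design is fast and $m=0$ otherwise. Norms $\|\cdot\|_{C^m}$ of functions of $\theta$ are taken over the convex hull of the parameter set. This hull is compact, and $S$ is positive definite on it. We freely discard events whose probability tends to zero.

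### 4.1 Remainders and the sample path

An array $(\rho_k)_{0\le k<n}$ of random vectors, depending on $N$, is called *tame* if

$$
\frac1N\sum_k\|\rho_k\|^p=O_{\mathbb P}(1)\qquad\text{for every }p\ge1.
$$

In that case $\max_k\|\rho_k\|=O_{\mathbb P}(N^{1/p})$ for every $p$. Sums, products and polynomially growing functions of tame arrays are tame. By Markov's inequality, so is any array whose entries have one fixed law with finite moments of all orders.

We write $R(a)$ for an array of random functions of $\theta$ whose $C^m$ norms are at most $a$ times a tame array. If a time variable is present, the bound is uniform in it. When $y_k=R(1)$ and $e_k=R(a)$ with $a\le1$, Taylor's formula with integral remainder gives

$$
\begin{aligned}
g(y_k+e_k)&=g(y_k)+R(a),&&g=\mathbf F,\ \mathbf N,\ D_v\mathbf N,\\
g(y_k+e_k)&=g(y_k)+D_yg(y_k)e_k+R(a^2),&&g=\mathbf F,\ \mathbf N.
\end{aligned}\tag{7}
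$$

These rules use (A2) and at most three derivatives of $\mathbf N$.

**Lemma 4.1.** *The array $(Y_k)$ is tame. For $t\in[t_k,t_{k+2}]$,*

$$
X_t=X_k+R(h),\qquad V_t=V_k+\Sigma_0(W_t-W_{t_k})+(t-t_k)\mathbf F_0(Y_k)+R(h^{3/2}).
$$

*In particular, $Y_t=Y_k+R(\sqrt h)$.*

The next lemma allows us to use (A6).

**Lemma 4.2.** *Every nonempty open set has positive $\nu_0$-measure.*

### 4.2 Random variables and their sums

The two coordinates mentioned in the introduction are

$$
u_k=\frac{\overline V_{k+1}-\overline V_k}{\sqrt h},\qquad
u_k'=\sqrt{\frac3h}\Big(\overline V_k+\overline V_{k+1}-2\,\frac{X_{k+1}-X_k}{h}\Big).\tag{8}
$$

Under partial observations, $u_k'=\sqrt3\,u_k$. Let

$$
\eta_k=h^{-1/2}\Sigma_0(W_{t_{k+1}}-W_{t_k}),\qquad
\xi_k=h^{-3/2}\Sigma_0\int_{t_k}^{t_{k+1}}(W_t-W_{t_k})\,dt.
$$

The pairs $\omega_k=(\eta_k,\xi_k)$ are i.i.d. centered Gaussian vectors, with $\mathbb E\eta_k\eta_k^\top=S_0$, $\mathbb E\eta_k\xi_k^\top=S_0/2$ and $\mathbb E\xi_k\xi_k^\top=S_0/3$. Define

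$$
\begin{aligned}
\text{(C)}\quad&\alpha_k=0,&&U_k=\eta_k,&&U_k'=\sqrt3\,(\eta_k-2\xi_k),&&\epsilon=0,\\
\text{(P)}\quad&\alpha_k=\xi_k,&&U_k=\eta_k-\xi_k+\xi_{k+1},&&U_k'=\sqrt3\,U_k,&&\epsilon=\sqrt3.
\end{aligned}
$$

Since $(X_{k+1}-X_k)/h$ is the average of $V_t$ over $[t_k,t_{k+1}]$, Lemma 4.1 gives

$$
\begin{aligned}
\overline V_k&=V_k+\sqrt h\,\alpha_k+R(h),\\
u_k&=U_k+\sqrt h\,\mathbf F_0(Y_k)+R(h),\\
u_k'&=U_k'+\epsilon\sqrt h\,\mathbf F_0(Y_k)+R(h).
\end{aligned}\tag{9}
$$

The covariances we need are the following multiples of $S_0$:

$$
\begin{array}{c|ccccc}
&\mathbb EU_kU_k^\top&\mathbb E\alpha_kU_k^\top&\mathbb EU_kU_{k+1}^\top&\mathbb EU_kU_k'^\top&\mathbb EU_k'U_k'^\top\\\hline
\text{(C)}&1&0&0&0&1\\
\text{(P)}&2/3&1/6&1/6&2/\sqrt3&2
\end{array}\tag{10}
$$

A *noise sequence* is a centered sequence $\zeta_k=\psi(\omega_k,\omega_{k+1})$, where $\psi$ is a fixed vector-valued polynomial. Thus $\zeta_k$ is tame, independent of $\mathcal F_{t_k}$ and measurable with respect to $\mathcal F_{t_{k+2}}$. Its long-run covariance is

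$$
\Gamma=\mathbb E\big[\zeta_0\zeta_0^\top+\zeta_0\zeta_1^\top+\zeta_1\zeta_0^\top\big].
$$

**Lemma 4.3.** *Let $(\zeta_k)$ be a noise sequence. Let $g(y;\beta)$ be a matrix-valued $C^1$ function that, together with its derivatives, has polynomial growth uniformly in $\beta$.*

*(i) $N^{-1}\sum_kg(Y_k;\beta)\to\nu_0(g(\cdot;\beta))$ in probability, uniformly in $\beta$.*

*(ii) If the matrix functions $G_k(\beta)$ are $\mathcal F_{t_k}$-measurable and $\|G_k\|_{C^1}$ is tame, then the supremum norm and the $\frac12$-Hölder constant of $\beta\mapsto\sum_kG_k(\beta)\zeta_k$ are $O_{\mathbb P}(\sqrt N)$.*

*(iii) For fixed $\beta$, $N^{-1/2}\sum_kg(Y_k)\zeta_k\xrightarrow{d}\mathcal N\big(0,\nu_0(g\Gamma g^\top)\big)$.*

Consider the sample covariance matrix

$$
Q_N=\frac1{\gamma n}\sum_k\big(u_ku_k^\top+\delta u_k'u_k'^\top\big).
$$

When we insert (9), the cross terms contribute $O_{\mathbb P}(\sqrt{h/N})=O_{\mathbb P}(h)$ by part (ii). Using (10) and part (ii) again,

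$$
Q_N=\frac1{\gamma n}\sum_k\big(U_kU_k^\top+\delta U_k'U_k'^\top\big)+O_{\mathbb P}(h)=S_0+O_{\mathbb P}(N^{-1/2}+h).\tag{11}
$$

### 4.3 Covariance matrix

The change of coordinates corresponding to (8) is

$$
P_h=\frac1{\sqrt h}\begin{bmatrix}0&I\\-2\sqrt3\,I/h&\sqrt3\,I\end{bmatrix}.
$$

**Lemma 4.4.** *Let $K=(A_vS-SA_v^\top)/\sqrt{12}$, which is antisymmetric. In the $C^1$ norm,*

$$
P_h\widetilde\Omega_hP_h^\top=\begin{bmatrix}S&0\\0&S\end{bmatrix}+h\begin{bmatrix}\frac12(A_vS+SA_v^\top)&K^\top\\K&0\end{bmatrix}+O(h^2).\tag{12}
$$

### 4.4 Nonlinear solution and residuals

In a formula with index $k$, the functions $\mathbf F$, $\mathbf F_0$, $J=D_v\mathbf F$ and $B=D_v\mathbf N$ are evaluated at $Y_k$ unless an argument is shown. Note that $J=A_v+B$.

**Lemma 4.5.** *With probability tending to one, the flows in (4) and (5) are defined for all $k$ and $\beta$, and*

$$
P_h\widetilde Z_k=\begin{bmatrix}u_k-\sqrt h\,\mathbf F-hJ\alpha_k-\frac h2BU_k\\[2pt] u_k'-\frac{\sqrt3}2hBU_k\end{bmatrix}+R(h^{3/2}),\tag{13}
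$$

$$
2\log\big|\det D_vf_{h/2}(\overline Y_{k+1})\big|=h\operatorname{Tr}B+R(h^{3/2}).\tag{14}
$$

### 4.5 Objective functions

Define the least-squares criterion

$$
\Lambda_N(\beta)=h\sum_k\|\mathbf F-\mathbf F_0\|_{S_0}^2-2M_N(\beta),\qquad
M_N(\beta)=\sqrt h\sum_k\langle U_k,\mathbf F\rangle_{S_0}.
$$

By Lemma 4.3(ii), the supremum norms and $\frac12$-Hölder constants of $M_N$ and $\nabla M_N$ are $O_{\mathbb P}(\sqrt T)$.

**Proposition 4.6.** *Up to an additive term that does not depend on $\theta$, each objective function equals*

$$
\mathcal L(\theta)=\gamma n\big(\log\det S+\operatorname{Tr}(S^{-1}Q_N)\big)+\Lambda_N(\beta)+\mathcal E_N(\theta).\tag{15}
$$

*There are random variables $\tau_N=O_{\mathbb P}(1)$ such that, for all $\theta$,*

$$
|\mathcal E_N(\theta)|\le\tau_N\big(1+T\sqrt h+T\|\sigma-\sigma_0\|\big).\tag{16}
$$

*For a fast design, $\|\nabla_\beta\mathcal E_N\|$ obeys the same bound, and $\|\nabla_\sigma\mathcal E_N\|\le\tau_NT$.*

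## 5 Discussion

Decomposition (15) explains the constants in Theorem 3.2. The diffusion estimator behaves like $Q_N$, which to leading order is a Gaussian sample covariance matrix. For CR it is built from $N$ independent vectors, giving $c=2$. For CF it is built from $2N$ independent vectors, giving $c=1$. For PR, consecutive vectors have correlation $1/4$, giving $c=2(1+2/16)=9/4$. For PF, the identity $u_k'=\sqrt3\,u_k$ makes $Q_N$ the same matrix as for PR.

Keeping the observed quantities (8) in the leading term also saves work. Their errors in (9) contain no parameter, so we never need the higher-order stochastic integrals that PSD compute.

The inequality in (A1) is used only for global existence of $Y$ and, for designs that are not fast, between points with the same position. When $\mathbf N$ depends on $x$ alone, the full inequality forces $\mathbf N$ to be globally Lipschitz. Our proof also covers a cubic restoring force, provided that the solution exists globally and the remaining assumptions hold.

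## 6 Conclusion

All four Strang splitting objective functions reduce to a sample covariance problem and a least-squares problem. One expansion and one lemma on weighted sums then give consistency and asymptotic normality, in every dimension and for every splitting (2).

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Brückner, D. B., Ronceray, P. and Broedersz, C. P. (2020). Inferring the dynamics of underdamped stochastic systems. *Phys. Rev. Lett.* 125, 058103.

Gloter, A. (2000). Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient. *ESAIM Probab. Stat.* 4, 205–227.

Gloter, A. (2006). Parameter estimation for a discretely observed integrated diffusion process. *Scand. J. Statist.* 33, 83–104.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

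Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Jensen, M. F., Cornelius, J. R. and Ditlevsen, S. (2026). Choosing optimal Strang splitting estimators of nonlinear stochastic differential equation models. arXiv:2607.21006.

Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* 24, 211–229.

Pilipovic, P., Samson, A. and Ditlevsen, S. (2024). Parameter estimation in nonlinear multivariate stochastic differential equations based on splitting schemes. *Ann. Statist.* 52, 842–867.

Pilipovic, P., Samson, A. and Ditlevsen, S. (2025). Strang splitting for parametric inference in second-order stochastic differential equations. arXiv:2405.03606 (first version May 2024).

Pilipović, P., Samson, A. and Ditlevsen, S. (2026). Strang splitting estimator for nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise. arXiv:2604.16645.

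Samson, A. and Thieullen, M. (2012). A contrast estimator for completely or partially observed hypoelliptic diffusion. *Stochastic Process. Appl.* 122, 2521–2552.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* 63, 431–479.

## A Appendix

We use three classical results.

- **Burkholder's inequality** (Hall and Heyde, 1980, Theorem 2.10, combined with Jensen's inequality). For martingale differences $d_1,\dots,d_n$ and $p\ge2$, we have $\mathbb E\|\sum d_k\|^p\le Cn^{p/2-1}\sum\mathbb E\|d_k\|^p$.
- **Morrey's inequality** (Adams and Fournier, 2003, Theorem 4.12). On a bounded open convex subset of $\mathbb R^r$, and with $p=2r$, the supremum norm and the $\frac12$-Hölder constant of a $C^1$ function $\phi$ are at most $C\big(\int(\|\phi\|^p+\|D\phi\|^p)\big)^{1/p}$.
- **The martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). Consider an array of square-integrable martingale differences. Suppose that, in probability, the row sums of conditional covariances converge to a constant matrix and the row sums of conditional fourth moments converge to zero. Then the row sums converge in law to the centered Gaussian distribution with that covariance.

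### A.1 Proofs of results from Section 4

**Proof of Lemma 4.1.** Let $I_k=[t_k,t_{k+2}]$, and let $\phi\ge0$ be continuous with polynomial growth. By Jensen's inequality and (A4),

$$
\frac1N\sum_k\Big(\frac1{2h}\int_{I_k}\phi(Y_t)\,dt\Big)^p\le\frac1T\int_0^{T+h}\phi(Y_t)^p\,dt=O_{\mathbb P}(1).
$$

So the averages of $\phi(Y)$ over the intervals $I_k$ are tame. By (1) and Brownian scaling,

$$
\sup_{t\in I_k}\|Y_t-Y_k\|\le\int_{I_k}\big(\|V_t\|+\|\mathbf F_0(Y_t)\|\big)dt+\sup_{t\in I_k}\|\Sigma_0(W_t-W_{t_k})\|=R(\sqrt h).
$$

The norm $\|Y_k\|$ is at most this supremum plus the average of $\|Y_t\|$ over $I_k$, so it is tame. Hence $V_t=R(1)$ and, by (7), $\mathbf F_0(Y_t)=\mathbf F_0(Y_k)+R(\sqrt h)$ on $I_k$. Integrating (1) gives the expansions. ∎

**Proof of Lemma 4.2.** Fix a point $y$ and a nonempty open set $O$. Choose a cubic polynomial $\varphi$ with $(\varphi,\dot\varphi)(0)=y$ and $(\varphi,\dot\varphi)(1)\in O$. The curve $(\varphi,\dot\varphi)$ solves (1) with $W$ replaced by

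$$
w(t)=\Sigma_0^{-1}\int_0^t\big(\ddot\varphi-\mathbf F_0(\varphi,\dot\varphi)\big).
$$

The drift is Lipschitz in a tube around this curve. Gronwall's inequality, applied up to the exit time from the tube, shows that the solution started at $y$ lies in $O$ at time $1$ whenever $\sup_{t\le1}\|W_t-w(t)\|$ is small enough. This event has positive probability. Integrating over $y$ with respect to the invariant measure gives $\nu_0(O)>0$. ∎

**Proof of Lemma 4.3.** (i) By Lemma 4.1, $g(Y_k;\beta)$ differs from $h^{-1}\int_{t_k}^{t_{k+1}}g(Y_t;\beta)\,dt$ by $\sqrt h$ times a tame array. So (A4) gives convergence for each $\beta$. The averages have Lipschitz constant $O_{\mathbb P}(1)$ in $\beta$, and the limit is continuous. The convergence is therefore uniform on the compact set $\overline\Theta_\beta$.

(ii) Let $p=2r$ and $\lambda>0$. Replace $G_k$ by $0$ as soon as $\sum_{l\le k}\|G_l\|_{C^1}^p>\lambda N$. By tameness, the probability that this changes anything is arbitrarily small for large $\lambda$ and $N$. The new $G_k$ are still $\mathcal F_{t_k}$-measurable, and $\sum_k\|G_k\|_{C^1}^p\le\lambda N$.

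The terms $G_k(\beta)\zeta_k$ with $k$ even are martingale differences, and so are those with $k$ odd. Burkholder's inequality and the independence of $G_k$ and $\zeta_k$ give

$$
\mathbb E\Big\|\sum_kG_k(\beta)\zeta_k\Big\|^p\le CN^{p/2-1}\,\mathbb E\sum_k\|G_k\|_{C^1}^p\le C\lambda N^{p/2}.
$$

The same bound holds for the derivatives in $\beta$. Integrate over $\Theta_\beta$, then apply Morrey's inequality and Markov's inequality.

(iii) Put $g_k=g(Y_k)$, $\pi_k=\mathbb E[\zeta_k\mid\omega_k]$ and $\zeta_k^*=\zeta_k-\pi_k+\pi_{k+1}$. Then $\zeta_k^*$ is $\mathcal F_{t_{k+2}}$-measurable and $\mathbb E[\zeta_k^*\mid\mathcal F_{t_{k+1}}]=0$. Since $\sum_k(\zeta_k^*-\zeta_k)=\pi_n-\pi_0$,

$$
\mathbb E\zeta_0^*\zeta_0^{*\top}=\lim_{n\to\infty}\frac1n\operatorname{cov}\Big(\sum_k\zeta_k\Big)=\Gamma.
$$

Summation by parts gives

$$
\sum_kg_k(\zeta_k^*-\zeta_k)=\sum_{k=1}^{n-1}(g_{k-1}-g_k)\pi_k+g_{n-1}\pi_n-g_0\pi_0.
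$$

The sum on the right is $O_{\mathbb P}(\sqrt{Nh})$ by (ii), because $(g_{k-1}-g_k)/\sqrt h$ is tame. The last two terms are entries of tame arrays, so they are $O_{\mathbb P}(N^{1/4})$.

It therefore suffices to treat the martingale differences $N^{-1/2}g_k\zeta_k^*$. To make them square integrable, replace $g_k$ by $0$ when $\|g_k\|>N$. With probability tending to one, this changes nothing. By (ii) and then (i), their conditional covariances sum to

$$
\frac1N\sum_kg_k\,\mathbb E[\zeta_k^*\zeta_k^{*\top}\mid\omega_k]\,g_k^\top=\frac1N\sum_kg_k\Gamma g_k^\top+O_{\mathbb P}(N^{-1/2})\xrightarrow{\mathbb P}\nu_0(g\Gamma g^\top).
$$

Their conditional fourth moments sum to $O_{\mathbb P}(1/N)$ by tameness. The martingale central limit theorem applies. ∎

**Proof of Lemma 4.4.** By (3), the left side of (12) is $\int_0^1\Phi(t)S\Phi(t)^\top dt$, where

$$
\Phi(t)=\sqrt h\,P_he^{\widetilde Aht}\begin{bmatrix}0\\I\end{bmatrix}
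=\sqrt h\,P_h\begin{bmatrix}htI+\frac12h^2t^2A_v+O(h^3)\\I+htA_v+O(h^2)\end{bmatrix}
=\begin{bmatrix}I+htA_v\\\sqrt3\,\big((1-2t)I+ht(1-t)A_v\big)\end{bmatrix}+O(h^2).
$$

The exponential series can be differentiated term by term in $\beta$, so the errors hold in $C^1$. On $[0,1]$, the functions $1-2t$ and $t(1-t)(1-2t)$ integrate to $0$. The functions $(1-2t)^2$, $t(1-t)$ and $t(1-2t)$ integrate to $1/3$, $1/6$ and $-1/6$. This gives (12). ∎

**Proof of Lemma 4.5.** Let $y_k$ be $\overline Y_k$ or $\overline Y_{k+1}$. We first show that $\widetilde f_t(y_k)=R(1)$ for $|t|\le h/2$.

Suppose that the design is fast. Let $\rho_k$ be a tame bound for $\mathbf N$ and its first derivatives on the unit ball around $y_k$, uniformly in $\beta$. Then

$$
h\max_k\rho_k=O_{\mathbb P}(hN^{1/q})=o_{\mathbb P}(1).
$$

On the event $h\max_k\rho_k\le1$, the flow stays in that ball for $|t|\le h/2$. Gronwall's inequality for the variational equation then gives $\|D_\beta f_t(y_k)\|\le e^{\rho_k|t|}-1\le1$.

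If the design is not fast, then $m=0$, and (A7) gives the claim for $t\le0$. For $t\ge0$, apply Gronwall's inequality to the following consequence of (A1):

$$
\frac d{dt}\|\widetilde f_t(y)-y\|^2\le(2C+1)\|\widetilde f_t(y)-y\|^2+\|\mathbf N(y)\|^2.
$$

In both cases, the integral equation of the flow gives $\widetilde f_t(y_k)=y_k+R(h)$. Inserting this into the same equation and using (7),

$$
\widetilde f_t(y_k)=y_k+t\widetilde{\mathbf N}(y_k)+R(h^2).
$$

Let $L=\mathbf F-\mathbf N$ be the affine part of the drift. For $y=R(1)$, the exponential series gives

$$
\mu_h(y)=\big(x+hv+\tfrac12h^2L(y)+R(h^3),\ \ v+hL(y)+R(h^2)\big).
$$

Substituting the last two displays into (4),

$$
\widetilde Z_k=\begin{bmatrix}X_{k+1}-X_k-h\overline V_k-\frac12h^2\mathbf F(\overline Y_k)+R(h^3)\\[2pt]
\overline V_{k+1}-\overline V_k-h\mathbf F(\overline Y_k)-\frac h2\big(\mathbf N(\overline Y_{k+1})-\mathbf N(\overline Y_k)\big)+R(h^2)\end{bmatrix}.
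$$

By (7), (9) and $X_{k+1}=X_k+R(h)$,

$$
\mathbf F(\overline Y_k)=\mathbf F+\sqrt h\,J\alpha_k+R(h),\qquad
\mathbf N(\overline Y_{k+1})-\mathbf N(\overline Y_k)=\sqrt h\,BU_k+R(h).
$$

Now multiply $\widetilde Z_k$ by $P_h$. The terms $\mathbf F(\overline Y_k)$ cancel in the second block, and we obtain (13).

Finally, Liouville's formula states that

$$
\log\det D_vf_{h/2}(y)=\int_0^{h/2}\operatorname{Tr}D_v\mathbf N(\widetilde f_t(y))\,dt.
$$

Since $\widetilde f_t(\overline Y_{k+1})=Y_k+R(\sqrt h)$, rule (7) gives (14). ∎

**Proof of Proposition 4.6.** We omit additive terms that do not depend on $\theta$.

*Step 1: expansion.* Replacing $\widetilde Z_k$ by $P_h\widetilde Z_k$ and $\widetilde\Omega_h$ by $P_h\widetilde\Omega_hP_h^\top$ leaves the quadratic form unchanged. It changes the log-determinant by a constant. In the new coordinates, the rough objective function uses the first block only.

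Apply (12) with step $h/\kappa$. Then

$$
\kappa\log\det\Omega_{h/\kappa}=\gamma\log\det S+h\operatorname{Tr}A_v+O(h^2).\tag{17}
$$

Next, use $(G+hG')^{-1}=G^{-1}-hG^{-1}G'G^{-1}+O(h^2)$ in (12), together with (13). In terms that carry a factor $h$, we may replace $u_k,u_k'$ by $U_k,U_k'$. This gives

$$
\begin{aligned}
Z_k^\top\Omega_h^{-1}Z_k={}&\|u_k-\sqrt h\,\mathbf F\|_S^2-h\big\langle U_k,\,2J\alpha_k+BU_k+A_vU_k\big\rangle_S\\
&+\delta\Big(\|u_k'\|_S^2-h\big\langle U_k',(\sqrt3B+2KS^{-1})U_k\big\rangle_S\Big)+R(h^{3/2}).
\end{aligned}\tag{18}
$$

Insert (14), (17) and (18) into (5), and apply (9) to the cross term $\langle u_k,\mathbf F\rangle_S$. Since $J=A_v+B$, we obtain, in the $C^m$ norm,

$$
\mathcal L(\theta)=\gamma n\big(\log\det S+\operatorname{Tr}(S^{-1}Q_N)\big)+\mathcal D(\beta,S)+O_{\mathbb P}(1+T\sqrt h).\tag{19}
$$

The $1$ in the error accounts for $n-n'\in\{0,1\}$, and

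$$
\begin{aligned}
\mathcal D(\beta,S)&=h\sum_k\big(\|\mathbf F\|_S^2-2\langle\mathbf F_0,\mathbf F\rangle_S+H_k(\beta,S)\big)-2\sqrt h\sum_k\langle U_k,\mathbf F\rangle_S,\\
H_k(\beta,S)&=\Big[\operatorname{Tr}J-\big\langle U_k,J(U_k+2\alpha_k)\big\rangle_S\Big]
+\Big[(j-1)\operatorname{Tr}B-\delta\big\langle U_k',(\sqrt3B+2KS^{-1})U_k\big\rangle_S\Big].
\end{aligned}
$$

*Step 2: $H_k(\beta,S_0)$ is centered given $\mathcal F_{t_k}$.* If two random vectors satisfy $\mathbb E\,a'a^\top=\varrho S_0$, then $\mathbb E\langle a,Ga'\rangle_{S_0}=\varrho\operatorname{Tr}G$ for every fixed matrix $G$.

By (10), $\varrho=1$ in the first bracket of $H_k$, so that bracket is centered. The second bracket vanishes for CR and PR. For CF it is centered because $j=1$ and $\varrho=0$. For PF we have $j=3$ and $\varrho=2/\sqrt3$, while $\operatorname{Tr}(KS_0^{-1})=0$ by antisymmetry. Its conditional mean is therefore $2\operatorname{Tr}B-2\operatorname{Tr}B=0$.

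Hence $H_k(\beta,S_0)=G_k(\beta)\zeta_k$, where $\zeta_k$ lists the centered pairwise products of the coordinates of $(\alpha_k,U_k,U_k')$, and $G_k$ is linear in $J,B,K$. Lemma 4.3(ii), applied to $G_k$ and to its first derivatives in $\beta$, gives

$$
\Big\|h\sum_kH_k(\cdot,S_0)\Big\|_{C^1}=O_{\mathbb P}(h\sqrt N)=O_{\mathbb P}(T\sqrt h).
$$

So, up to a term free of $\theta$, we have $\mathcal D(\cdot,S_0)=\Lambda_N+O_{\mathbb P}(T\sqrt h)$ in $C^1$.

*Step 3: dependence on $S$.* The derivatives $\nabla_\sigma\mathcal D$ and $\nabla_\sigma\nabla_\beta\mathcal D$ are $O_{\mathbb P}(T)$, uniformly in $\theta$. For the first sum in $\mathcal D$, this follows from tameness. The second sum equals $-2\operatorname{Tr}\big(S^{-1}\sqrt h\sum_k\mathbf FU_k^\top\big)$, so it contributes $O_{\mathbb P}(\sqrt T)$ by Lemma 4.3(ii).

By (19) and Step 2, decomposition (15) holds with

$$
\mathcal E_N(\theta)=\mathcal D(\beta,S)-\mathcal D(\beta,S_0)+O_{\mathbb P}(1+T\sqrt h),
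$$

where the last term is measured in $C^m$. This gives the bound on $\nabla_\sigma\mathcal E_N$. The mean value theorem in $\sigma$ gives the bounds on $\mathcal E_N$ and $\nabla_\beta\mathcal E_N$. ∎

### A.2 Proofs of results from Section 3

**Proof of Theorem 3.1.** Both $\Lambda_N$ and $\mathcal E_N$ are uniformly $O_{\mathbb P}(T)=o_{\mathbb P}(N)$. By (11), the right side of (15), divided by $\gamma n$, therefore converges uniformly in probability to

$$
\log\det S+\operatorname{Tr}(S^{-1}S_0).
$$

This function exceeds its value at $S_0$ by $\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i>0$ are the eigenvalues of $S^{-1/2}S_0S^{-1/2}$. Its only minimizer is thus $S_0$, and compactness gives $\hat S_N\to S_0$ in probability.

It now follows from (16) that $\sup_\beta|\mathcal E_N(\beta,\hat\sigma_N)|=o_{\mathbb P}(T)$. By Lemma 4.3(i) and the bound on $M_N$, the function $\Lambda_N/T$ converges uniformly in probability to

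$$
\Lambda(\beta)=\nu_0\big(\|\mathbf F(\cdot;\beta)-\mathbf F_0\|_{S_0}^2\big).
$$

Consequently,

$$
0\ge\frac1T\big(\mathcal L(\hat\beta_N,\hat\sigma_N)-\mathcal L(\beta_0,\hat\sigma_N)\big)=\Lambda(\hat\beta_N)+o_{\mathbb P}(1).
$$

The function $\Lambda$ is continuous and nonnegative. By Lemma 4.2 and (A6), it vanishes only at $\beta_0$. Hence $\hat\beta_N\to\beta_0$ in probability. ∎

**Proof of Theorem 3.2.** The design is fast, so Theorem 3.1 and all of Proposition 4.6 hold without (A7). With probability tending to one, $\hat\theta_N$ is an interior point and $\nabla\mathcal L(\hat\theta_N)=0$. Put $\Psi_i=S_0^{-1}S_iS_0^{-1}$ and

$$
q_k=\Big[\gamma^{-1}\big(U_k^\top\Psi_iU_k+\delta\,U_k'^\top\Psi_iU_k'\big)-\operatorname{Tr}(\Psi_iS_0)\Big]_{i=1}^s.
$$

By (10), $(q_k)$ is a noise sequence.

*Step 1: the equation for $\sigma$.* Differentiate (15) in $\sigma^{(i)}$ and divide by $\gamma n$:

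$$
\operatorname{Tr}\big(\hat S_N^{-1}S_i\hat S_N^{-1}(\hat S_N-Q_N)\big)=O_{\mathbb P}(h).
$$

Write $\hat S_N-Q_N=\sum_l(\hat\sigma_N-\sigma_0)^{(l)}S_l-(Q_N-S_0)$. Consistency, (11) and $\sqrt N\,h\to0$ give

$$
\big(C_\sigma+o_{\mathbb P}(1)\big)\sqrt N(\hat\sigma_N-\sigma_0)=\frac1{\sqrt N}\sum_kq_k+o_{\mathbb P}(1).\tag{20}
$$

In particular, $\hat\sigma_N-\sigma_0=O_{\mathbb P}(N^{-1/2})$.

*Step 2: the equation for $\beta$.* By Step 1 and Proposition 4.6,

$$
T^{-1/2}\nabla_\beta\mathcal E_N(\hat\theta_N)=O_{\mathbb P}\big(T^{-1/2}+\sqrt{Nh^2}+\sqrt h\big)=o_{\mathbb P}(1).
$$

The Hölder bound on $\nabla M_N$ and consistency give $\nabla M_N(\hat\beta_N)=\nabla M_N(\beta_0)+o_{\mathbb P}(\sqrt T)$. So $\nabla_\beta\mathcal L(\hat\theta_N)=0$ becomes

$$
h\sum_kD_\beta\mathbf F(Y_k;\hat\beta_N)^\top S_0^{-1}\big(\mathbf F(Y_k;\hat\beta_N)-\mathbf F_0(Y_k)\big)=\nabla M_N(\beta_0)+o_{\mathbb P}(\sqrt T).
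$$

On the segment from $\beta_0$ to $\hat\beta_N$, the matrix $D_\beta\mathbf F(Y_k;\cdot)$ differs from $D_\beta\mathbf F_0(Y_k)$ by at most $\|\hat\beta_N-\beta_0\|$ times a tame array. By Lemma 4.3(i), the left side is therefore $T(C_\beta+o_{\mathbb P}(1))(\hat\beta_N-\beta_0)$. Thus

$$
\big(C_\beta+o_{\mathbb P}(1)\big)\sqrt T(\hat\beta_N-\beta_0)=\frac1{\sqrt N}\sum_kD_\beta\mathbf F_0(Y_k)^\top S_0^{-1}U_k+o_{\mathbb P}(1).\tag{21}
$$

*Step 3: the joint limit.* Apply Lemma 4.3(iii) with

$$
\zeta_k=(U_k,q_k),\qquad g=\operatorname{diag}\big((D_\beta\mathbf F_0)^\top S_0^{-1},\,I_s\big).
$$

The matrix $\Gamma$ is block diagonal, because $U_k$ is odd and $q_k$ is even in the centered Gaussian variables $\omega$. By (10), its first block is $S_0$ in both observation schemes, since $\frac23+2\cdot\frac16=1$.

For the second block, let $a,a'$ be jointly Gaussian and centered, with $\mathbb E\,a'a^\top=\varrho S_0$. Wick's formula gives

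$$
\operatorname{cov}\big(a^\top\Psi_ia,\ a'^\top\Psi_la'\big)=2\varrho^2\operatorname{Tr}(\Psi_iS_0\Psi_lS_0)=2\varrho^2[C_\sigma]_{il}.
$$

For both PF and PR, the random part of $q_k^{(i)}$ is $\frac32U_k^\top\Psi_iU_k$. By (10), the second block is $cC_\sigma$, where

$$
c^{\mathrm{CR}}=2,\qquad c^{\mathrm{CF}}=\frac{2+2}{4}=1,\qquad
c^{\mathrm{PF}}=c^{\mathrm{PR}}=\frac94\cdot2\Big(\frac49+\frac2{36}\Big)=\frac94.
$$

The right sides of (21) and (20) thus converge jointly to $\mathcal N\big(0,\operatorname{diag}(C_\beta,cC_\sigma)\big)$. Multiplying by $\operatorname{diag}(C_\beta^{-1},C_\sigma^{-1})$ and applying Slutsky's lemma proves the theorem. ∎
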